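\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\col}{\operatorname{col}}
\newcommand{\osc}{\operatorname{osc}}

\title{Event-Triggered Cooperative Global Robust Practical Output Regulation for a Class of Nonlinear Multi-Agent Systems over Connected Networks That Switch Faster Than They Are Sampled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether an event-triggered cooperative regulator can sample more slowly than its network switches. We consider the uncertain nonlinear agents of Liu and Huang, which have unity relative degree, input-to-state stable inverse dynamics and polynomial steady-state inputs. We keep their control law, which holds raw asynchronous samples of one relative measurement. The digraph may switch arbitrarily fast, provided that the leader reaches every follower at every instant. First, with suitable gains and a new event-triggered mechanism, we achieve global robust practical regulation with a minimal inter-execution time that depends on the size of the initial state but not on the switching signal. Second, we solve the underlying scalar sampling problem exactly: for a prescribed spacing of the samples, no causal sampler has a smaller worst-case accumulated hold error beyond a dead band. Finally, we characterize the families of digraphs for which prescribed asynchronous sampling instants suffice semi-globally. For all other families, and for instance for Lorenz agents tracking a sinusoid, every controller driven by such samples fails at every sampling rate.
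\end{abstract}

\section{Introduction}

In cooperative robust output regulation, uncertain followers must track a leader and reject its disturbances by using relative measurements. Global solutions for nonlinear followers on a static network were given in \cite{DH,SH}. Liu and Huang \cite{LH} obtained a practical solution by event-triggered control. Each of their followers samples a sum of output differences at its own instants and holds its input in between. They proved that a minimal inter-execution time exists, and they named switching networks as the next case to study.

On a switching network, the sampled quantity jumps when a link changes, and the mechanism of \cite{LH} reacts at once to every large jump. The network can therefore force events arbitrarily close together. Ignoring the jumps is also dangerous. Followers that sample at different instants see different digraphs, and their samples may describe a disconnected network even though the true network is always connected. This leads to our question: \emph{can the control law of \cite{LH} sample at a rate that does not depend on how fast the network switches?}

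Several related problems have been studied. References \cite{LH15a,LH15b} solved the global problem for the same class of agents on switching networks by analog control, under an average dwell time condition. Reference \cite{Yang} treated jointly connected networks of non-expansive or globally Lipschitz agents, and \cite{SJ} gave robust consensus estimates for integrators on time-varying digraphs. Event-triggered designs for linear agents on switching networks can be found in \cite{CWL,YLF}. Events can be kept apart by an enforced waiting time \cite{Dolk}, but a fixed waiting time cannot give a global result for our agents (Remark \ref{R:limits}). Dynamic and integral mechanisms were proposed in \cite{Girard,Mousavi}. The loss of event separation under measurement noise was studied in \cite{BH}, and \cite{SPH} prevents it by using a known noise bound.

Our answer is affirmative and has three parts. First, we construct a mechanism that selects samples of an arbitrarily irregular bounded signal so that they are well separated and the hold error is small in an integral sense. The idea of bounding a running integral of the error comes from sigma-delta modulation \cite{DD} and sum-up rounding \cite{SBD,ZRS}. In those methods the held value is chosen by the designer. Here it must be the value that the signal takes at the sampling instant, so only the timing is free. Theorem \ref{T:sampler} gives the exact trade-off between spacing and accuracy under this constraint.

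Second, Theorem \ref{T:main} shows that this mechanism and the control law of \cite{LH} solve the global practical regulation problem on all networks that are connected at every instant. No dwell time or average dwell time is needed, and the minimal inter-execution time is independent of the switching signal. Each gain function is designed without the models of the other followers. The events remain separated under bounded measurement noise of unknown size.

Finally, Theorem \ref{T:clock} shows that prescribed asynchronous sampling requires a strictly stronger connectivity condition, which we identify. Thus, for regulators that use asynchronous point samples, event triggering enlarges the class of networks on which regulation is possible.

{\bf Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col(\cdot)$ stacks vectors, and $a_+=\max\{a,0\}$. The oscillation of a real function $s$ is $\osc s=\sup s-\inf s$. Differential equations and inequalities hold almost everywhere, and $\inf\emptyset=\infty$.

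\section{Problem formulation and preliminaries}

As in \cite{LH}, the followers and the leader are
\begin{equation}\label{plant}
\begin{aligned}
\dot z_i&=f_i(z_i,y_i,v,w), & \dot y_i&=g_i(z_i,y_i,v,w)+b_i(w)u_i,\quad i=1,\dots,N,\\
\dot v&=Sv, & y_0&=q(v,w),
\end{aligned}
\end{equation}
with $y_i,u_i\in\mathbb R$ and tracking errors $e_i=y_i-y_0$. All functions are smooth and $b_i>0$. The constant uncertainty $w$ and the signal $v(t)$ stay in known compact sets $\mathbb W$ and $\mathbb V$. We write $\mu=(v,w)$, $\Omega=\mathbb V\times\mathbb W$ and $e=\col(e_1,\dots,e_N)$, and we fix bounds $0<\underline b\le b_i(w)\le\bar b$ on $\mathbb W$.

A \emph{switching signal} is a piecewise constant, right-continuous digraph $\mathcal G(t)$ on the nodes $0,1,\dots,N$. It has finitely many switches on each bounded interval, with no bound on their number. We set $a_{ij}(t)=1$ if $j\ne i$ is a neighbor of $i$, that is, if $(j,i)$ is an edge of $\mathcal G(t)$, and $a_{ij}(t)=0$ otherwise. Follower $i$ measures only
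\begin{equation}\label{ev}
e_{vi}(t)=\sum_{j=0}^N a_{ij}(t)\big(y_i(t)-y_j(t)\big)+n_i(t),
\end{equation}
where the noise $n_i$ is right-continuous and $|n_i|\le\bar n$. The follower knows neither $\mathcal G(t)$ nor $\bar n$. A digraph is called \emph{connected} if it contains a directed path from node $0$ to each follower.

The first four assumptions are those of \cite{LH}.

\begin{Assumption}\label{A1}
The eigenvalues of $S$ are semi-simple and lie on the imaginary axis.
\end{Assumption}

\begin{Assumption}\label{A2}
For each $i$, the equation $\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q,v,w)$ has a globally defined smooth solution $\mathbf z_i(v,w)$ with $\mathbf z_i(0,w)=0$.
\end{Assumption}

\begin{Assumption}\label{A3}
Each steady-state input $\mathbf u_i=b_i^{-1}\big(\frac{\partial q}{\partial v}Sv-g_i(\mathbf z_i,q,v,w)\big)$ is a polynomial in $v$ with coefficients depending on $w$.
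\end{Assumption}

Under these assumptions there are a Hurwitz matrix $M_i$, a column $Q_i$, a row $\Psi_i$ and a smooth function $\theta_i(v,w)$ with $\frac{\partial\theta_i}{\partial v}Sv=(M_i+Q_i\Psi_i)\theta_i$ and $\mathbf u_i=\Psi_i\theta_i$; see \cite{Huang} and \cite[Section 2]{LH}. The control law of \cite{LH} is
\begin{equation}\label{law}
\begin{aligned}
u_i(t)&=s_i(t_k^i),\quad t\in[t_k^i,t_{k+1}^i), & \dot\eta_i&=M_i\eta_i+Q_iu_i,\\
s_i&=-\phi_i(e_{vi})+\Psi_i\eta_i, & \phi_i(\xi)&=\rho_i(\xi)\xi,
\end{aligned}
\end{equation}
where $t_0^i=0$. We always take the gain $\rho_i\ge1$ smooth, even and nondecreasing on $[0,\infty)$. In this notation, the mechanism of \cite{LH} reads
\begin{equation}\label{old}
t_{k+1}^i=\inf\{t>t_k^i:\ |s_i(t_k^i)-s_i(t)|\ge p_i(t)\},\qquad p_i=\sqrt{\sigma\phi_i(e_{vi})^2+\delta}.
\end{equation}

Let $\bar z_i=z_i-\mathbf z_i$, $\bar\eta_i=\eta_i-\theta_i-Q_ib_i^{-1}e_i$ and $Z_i=\col(\bar z_i,\bar\eta_i)$. Differentiation gives the augmented system
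\begin{equation}\label{aug}
\begin{aligned}
\dot{\bar z}_i&=\bar f_i(\bar z_i,e_i,\mu),\\
\dot{\bar\eta}_i&=M_i\bar\eta_i+M_iQ_ib_i^{-1}e_i-Q_ib_i^{-1}\bar g_i(\bar z_i,e_i,\mu),\\
\dot e_i&=\tilde g_i(Z_i,e_i,\mu)+b_i(u_i-\Psi_i\eta_i).
\end{aligned}
\end{equation}
Here $\bar f_i=f_i(\bar z_i+\mathbf z_i,e_i+q,v,w)-f_i(\mathbf z_i,q,v,w)$, the function $\bar g_i$ is obtained from $g_i$ in the same way, and $\tilde g_i=\bar g_i+b_i\Psi_i\bar\eta_i+\Psi_iQ_ie_i$.

\begin{Assumption}\label{A4}
For each $i$ there is a $C^1$ function $V_i(\bar z_i)$ such that, for all $\bar z_i$, $e_i$ and $\mu\in\Omega$,
\[
\underline\alpha_i(\|\bar z_i\|)\le V_i\le\bar\alpha_i(\|\bar z_i\|),\qquad
\frac{\partial V_i}{\partial\bar z_i}\bar f_i\le-\alpha_i(\|\bar z_i\|)+\gamma_i(e_i).
\]
Here $\underline\alpha_i,\bar\alpha_i,\alpha_i$ are of class $\mathcal K_\infty$, $\limsup_{r\to0^+}r^2/\alpha_i(r)<\infty$, and $\gamma_i$ is smooth and positive definite.
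\end{Assumption}

\begin{Assumption}\label{A5}
$\mathcal G(t)$ is connected for every $t\ge0$.
\end{Assumption}

\begin{Problem}\label{P}
Given $\epsilon>0$, find gains $\rho_i$ and a distributed event-triggered mechanism for \eqref{law} with the following properties when $\bar n=0$. For every initial state, every $\mu(\cdot)$ as above, and every switching signal satisfying Assumption \ref{A5},
\begin{enumerate}
\item the closed-loop solution exists and is bounded on $[0,\infty)$;
\item $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$;
\item $t_{k+1}^i-t_k^i\ge\tau_d$ for all $i$ and $k$, where $\tau_d>0$ may depend on a bound for the initial state but not on the switching signal.
\end{enumerate}
\end{Problem}

\begin{Remark}\label{R:limits}
The dependence of $\tau_d$ on the initial state is unavoidable. Consider $\dot y=wy^3+u$ with $y(0)=R>0$. For any held input $u$, one of the values $w\in\{\frac12,1\}$ gives $|wR^3+u|\ge R^3/4$. Then $|\dot y|\ge R^3/4+|y^3-R^3|/2$, so the solution escapes within a time of order $R^{-2}$. The same agent shows that Assumption \ref{A5} cannot be replaced by joint connectivity. If it has no neighbor on an initial interval, then its input there does not depend on $R$, and it escapes when $R$ is large.
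\end{Remark}

\section{Main Result}

We first define the mechanism for a single signal. Let $s$ and $p$ be right-continuous and locally bounded, with $p(t)\ge d>0$. Fix levels
\[
0=\ell_0<\ell_1<\ell_2<\cdots\le\Delta .
\]
The mechanism has a continuous scalar state $\zeta$ and two counters. Initially $t_0=0$, $\zeta(0)=0$ and $m^+=m^-=1$. Given $t_k$, let $\tilde s(t)=s(t_k)-s(t)$ and
\begin{equation}\label{ladder}
\begin{aligned}
\dot\zeta&=(\tilde s-p)_+-(-\tilde s-p)_+,\\
t_{k+1}&=\inf\big\{t>t_k:\ [\,\tilde s\ge p\text{ and }\zeta\ge\ell_{m^+}]\ \text{ or }\ [\,\tilde s\le-p\text{ and }\zeta\le-\ell_{m^-}]\big\}.
\end{aligned}
\end{equation}
An event of the first kind is called \emph{positive}. It increases $m^+$ by one and resets $m^-$ to $1$. An event of the second kind is \emph{negative}. It increases $m^-$ by one and resets $m^+$ to $1$. A \emph{run} is a maximal sequence of consecutive events of the same sign. We call \eqref{ladder} the \emph{ladder mechanism}.

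\begin{Remark}
An event of \eqref{ladder} requires the condition in \eqref{old}, and it also requires that the accumulated excess $\zeta$ has reached the next level. Since the levels are bounded, so is $\zeta$. The levels become crowded, but all events in a run move the held value in the same direction by at least $d$. A bounded signal therefore uses only finitely many levels. The next lemma makes this precise.
\end{Remark}

\begin{Lemma}\label{L:ladder}
In \eqref{ladder}, $t_{k+1}>t_k$, and the infimum is attained if it is finite. On each interval $[t_k,t_{k+1})$,
\begin{equation}\label{split}
|\zeta|\le\Delta,\qquad|\tilde s-\dot\zeta|\le p .
\end{equation}
Suppose that $t_{k+1}$ is the $m$th event of a run and that the oscillation of $s$ on $[t_{k+1-m},t_{k+1}]$ is at most $U$. Then
\begin{equation}\label{gap}
md<U,\qquad t_{k+1}-t_k\ge\frac{\ell_m-\ell_{m-1}}{U-md}.
\end{equation}
In particular, $t_{k+1}-t_k\ge\Delta d^2/U^3$ for the levels $\ell_m=\Delta m/(m+1)$.
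\end{Lemma}

\begin{proof}
Suppose that, after the counters are updated at $t_k$, the value $\zeta(t_k)$ is interior to $J=[-\ell_{m^-},\ell_{m^+}]$. This holds for $k=0$. Continuity of $\zeta$ gives $t_{k+1}>t_k$, and right-continuity of $s$ and $p$ shows that a finite infimum is attained. Before $t_{k+1}$, the inequality $\zeta\ge\ell_{m^+}$ implies $\tilde s<p$ and hence $\dot\zeta\le0$. The lower end of $J$ is symmetric, so $\zeta$ stays in $J$. A positive event therefore occurs at $\zeta=\ell_{m^+}$, which is interior to the next interval $[-\ell_1,\ell_{m^++1}]$. Negative events are symmetric. By induction, $|\zeta|\le\Delta$. The second bound in \eqref{split} follows from the formula for $\dot\zeta$.

For \eqref{gap}, we may assume that the run is positive. Each of its first $m-1$ events lowered the held value by at least $d$, so
\[
s(t_k)\le s(t_{k+1-m})-(m-1)d .
\]
On $[t_k,t_{k+1})$ this gives $\tilde s\le U-(m-1)d$, and hence $\dot\zeta\le(U-md)_+$. Since $\zeta(t_k)\le\ell_{m-1}$ and $\zeta(t_{k+1})=\ell_m$, we obtain \eqref{gap}. For the stated levels, use $\ell_m-\ell_{m-1}\ge\Delta/(2m^2)$ and $(md)^2(U-md)\le4U^3/27$.
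\end{proof}

We next show that the ladder cannot be improved as a sampler. A \emph{causal sampler} assigns to each bounded right-continuous $s:[0,\infty)\to\mathbb R$ a finite or divergent sequence $0=t_0<t_1<\cdots$. Causality means that two signals that agree on $[0,t]$ receive the same instants in $[0,t]$. Let $\hat s(t)=s(t_k)$ on $[t_k,t_{k+1})$, the last sample, if there is one, being held forever.

\begin{Theorem}\label{T:sampler}
Let $d,\Delta>0$, and let $\tau:[0,\infty)\to(0,\infty)$ be nonincreasing. There is a causal sampler such that, for every bounded right-continuous $s$ and all $k$ and $t$,
\begin{equation}\label{spec}
t_{k+1}-t_k\ge\tau(\osc s),\qquad\Big|\int_0^t(\hat s-s)\Big|\le\Delta+td,
\end{equation}
if and only if
\begin{equation}\label{exact}
\Delta\ge\sum_{m=1}^\infty\Gamma_m,\qquad\text{where }\ \Gamma_m=\sup_{U>md}(U-md)\,\tau(U).
\end{equation}
In that case \eqref{ladder} with $p\equiv d$ and $\ell_m=\Gamma_1+\dots+\Gamma_m$ is such a sampler.
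\end{Theorem}

\begin{proof}
Assume \eqref{exact}. The stated levels are strictly increasing and bounded by $\Delta$. The mechanism is causal because the infimum in \eqref{ladder} is attained. The two requirements in \eqref{spec} follow from \eqref{gap} and \eqref{split}, respectively.

Conversely, let a causal sampler satisfy \eqref{spec}. Take numbers $U_1\le\dots\le U_n$ with $U_m>md$. Choose $d'>d$ with $U_m>md'$ for all $m\le n$, and choose $0<\kappa<\tau(U_n)$. We construct signals $s^m$ and instants $T_m$ such that the first sampling instants of $s^m$ are $T_0,\dots,T_m$, and $s^m=md'$ on $[T_m,\infty)$. Start from $s^0\equiv0$ and $T_0=0$, and let
\[
s^m(t)=\begin{cases}
s^{m-1}(t),&t<T_{m-1}+\kappa,\\
U_m,&T_{m-1}+\kappa\le t<T_{m-1}+\tau(U_m),\\
md',&t\ge T_{m-1}+\tau(U_m).
\end{cases}
\]
By causality, the instants of $s^m$ in $[0,T_{m-1}]$ are $T_0,\dots,T_{m-1}$. There must be a next instant $T_m$. Otherwise $s^m-\hat s^m=d'>d$ for all large $t$, which violates \eqref{spec}. Since $\osc s^m=U_m$, we have $T_m\ge T_{m-1}+\tau(U_m)$. This completes the induction.

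On $[T_{m-1},T_m)$, the function $s^n-\hat s^n-d$ equals $-d$ for a time $\kappa$, then equals $U_m-(m-1)d'-d$ for a time $\tau(U_m)-\kappa$, and is positive afterwards. By \eqref{spec}, its integral over $[0,T_n]$ is at most $\Delta$. Letting $\kappa\to0$ and $d'\to d$ gives
\begin{equation}\label{lower}
\Delta\ge\sum_{m=1}^n\psi_m(U_m),\qquad\psi_m(U)=(U-md)\tau(U).
\end{equation}

It remains to remove the ordering of the $U_m$. Given arbitrary $U_m>md$, let $U_m^*$ be the largest maximizer of $\psi_m$ on $\{U_1,\dots,U_n\}$. Then $\psi_m(U_m^*)\ge\psi_m(U_m)>0$, so $U_m^*>md$. The difference $\psi_{m+1}-\psi_m=-d\,\tau$ is nondecreasing, and therefore $U_{m+1}^*\ge U_m^*$. Applying \eqref{lower} to the $U_m^*$ shows that it also holds for the $U_m$. Taking suprema and letting $n\to\infty$ gives \eqref{exact}.
\end{proof}

\begin{Remark}
For $\tau(U)=(1+U)^{-a}$, the series in \eqref{exact} converges exactly when $a>2$. The necessity argument also applies to $d=0$, and then the series always diverges. Thus a dead band is indispensable for \eqref{spec}. The theorem concerns the scalar sampling problem. We do not claim that the inter-execution times of the closed loop below are optimal.
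\end{Remark}

To close the loop we need two more lemmas. The first shows that the inverse dynamics have a gain that is linear near the origin. This will allow us to choose $\rho_i$ independently of $\epsilon$.

\begin{Lemma}\label{L:zero}
Under Assumptions \ref{A1}--\ref{A4}, there is a continuous nondecreasing $\chi_i:[0,\infty)\to[1,\infty)$, determined by $\Omega$ and the $i$th subsystem of \eqref{aug}, such that
\begin{equation}\label{chi}
\|Z_i(t)\|+b_i^{-1}|\tilde g_i(Z_i(t),e_i(t),\mu(t))|\le R\chi_i(R)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for $t\in[0,T]$, if $R\ge\max\{1,\|Z_i(0)\|\}$ and $|e_i|\le R$ on $[0,T]$;
\item[(b)] for all large $t$, if $R>0$ and $|e_i(t)|\le R$ for all large $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We omit the index $i$. By Assumption \ref{A4}, the $\bar z$ subsystem is input-to-state stable (ISS) with input $e$, uniformly in $\mu$. The $\bar\eta$ subsystem is a Hurwitz linear system whose input is smooth and vanishes at $(\bar z,e)=0$. Hence the $Z$ subsystem is ISS, and both claims hold with a class $\mathcal K_\infty$ function of $R$ on the right of \eqref{chi}. We only have to show that the bound in (b) can be taken to be $O(R)$ as $R\to0$. By \eqref{aug} and smoothness, it suffices to show this for $\limsup\|\bar z\|$.

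Write $\bar f=A(\mu)\bar z+\varrho$, where $\|\varrho\|\le C(\|\bar z\|^2+|e|)$ for $\|\bar z\|,|e|\le1$. For a continuous $\mu(\cdot)$ with values in $\Omega$, let $\Phi$ be the transition matrix of $A(\mu(t))$. Let $\Lambda(T)<\infty$ be the supremum of $\|\Phi(t,t')\|$ over $0\le t-t'\le T$ and all such $\mu(\cdot)$.

Take $e=0$ and $\|\bar z(0)\|=r$ with $r$ small. Then $\bar z$ stays in the unit ball and tends to zero, uniformly in $\mu(\cdot)$ and $\bar z(0)$. On that ball, $\dot V\le-c_0\|\bar z\|^2$ for some $c_0>0$. Since $V$ is $C^1$ and has its minimum at the origin,
\[
\int_0^\infty\|\bar z\|^2\le V(\bar z(0))/c_0=o(r).
\]
Variation of constants now gives
\[
\|\Phi(t,0)\|\le r^{-1}\sup_{\|\bar z(0)\|=r}\|\bar z(t)\|+\Lambda(t)\,\varpi(r),
\]
where $\varpi(r)\to0$ as $r\to0$, independently of $t$ and $\mu(\cdot)$. First choose $r$ with $\varpi(r)\le\frac12$. The class of signals $\mu(\cdot)$ is shift invariant, so $\Lambda(T)\le2/r=:\Lambda_\infty$ for every $T$. Next choose a new $r$ with $\Lambda_\infty\varpi(r)\le\frac14$, and then $T$ with $\|\bar z(T)\|\le r/4$ for all the solutions considered. This gives $\|\Phi(t+T,t)\|\le\frac12$ for all $t$. Hence $\Phi$ decays exponentially, uniformly in $\mu(\cdot)$.

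In case (b), let $L=\limsup\|\bar z\|$. By the ISS property, $L$ is uniformly small when $R$ is small. Variation of constants then gives $L\le C'(L^2+R)$ with a fixed $C'$. Therefore $L\le2C'R$ for all sufficiently small $R$.
\end{proof}

The second lemma is a contraction estimate for the network. As in \cite{SJ,Yang}, we follow the distance of each agent from an upper bound. Our estimate must also be uniform in the ratios of the nonlinear gains. For $\sigma\in[0,1)$, define
\begin{equation}\label{lambda}
K=\frac{30N^3}{1-\sqrt\sigma},\qquad\lambda=\frac12K^{-(N^2+1)} .
\end{equation}

\begin{Lemma}\label{L:net}
Let Assumption \ref{A5} hold, and let $R>0$ and $x_0=0$. Suppose that absolutely continuous functions $x_1,\dots,x_N$ satisfy $|x_i|\le R$ and
\begin{equation}\label{net}
\begin{gathered}
\dot x_i=-b_i\phi_i(r_i)+b_i\omega_i,\qquad r_i=\sum_{j=0}^Na_{ij}(t)(x_i-x_j)+\nu_i,\\
|\nu_i|\le\lambda R,\qquad|\omega_i|\le\sqrt\sigma\,|\phi_i(r_i)|+\phi_i(\lambda R)
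\end{gathered}
\end{equation}
on $[T_0,T_1]$. Suppose also that either (a) $\max_i|x_i(T_0)|\le R/2$, or (b) $T_1-T_0\ge1/\underline b$. Then $\max_i|x_i(T_1)|\le(1-\lambda)R$.
\end{Lemma}

\begin{proof}
By symmetry it suffices to bound $x_i(T_1)$ from above. Put $D_j=R-x_j\ge0$, so that $D_0=R$ and $r_j=\sum_la_{jl}(D_l-D_j)+\nu_j$. For each follower $j$ and $0\le m\le N^2+1$, define
\[
L_m=K^m\lambda R\le\frac R2,\qquad\beta_{jm}=b_j\phi_j(3NL_m),\qquad
h_{jm}=\frac{L_m}{3\beta_{jm}}=\frac1{9Nb_j\rho_j(3NL_m)} .
\]
The time scale $h_{jm}$ is nonincreasing in $m$ and is at most $1/(9N\underline b)$. We will show that a follower can come close to $R$ only if a slower follower was close to $R$ before.

\emph{Step 1: estimates for one follower.} If $D_j\le2L_m$, then $r_j\ge-2NL_m-L_0\ge-3NL_m$. Hence, by \eqref{net},
\begin{equation}\label{slow}
D_j\le2L_m\quad\Longrightarrow\quad\dot D_j\ge-3\beta_{jm}.
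\end{equation}
For $m\le N^2$, let $E_{jm}$ be the set of times at which $D_j<L_m$ and some current neighbor $l$ of $j$ has $D_l\ge L_{m+1}$. On this set,
\[
r_j\ge(K-N-1)L_m\ge\frac{9N^2}{1-\sqrt\sigma}\,3NL_m .
\]
Since $\rho_j$ is nondecreasing, it follows that $\dot D_j\ge(9N^2-1)\beta_{jm}$ on $E_{jm}$. Together with \eqref{slow}, this gives
\[
\frac{d}{dt}\min\{D_j,L_m\}\ge\beta_{jm}\big(9N^2\mathbf 1_{E_{jm}}-3\big).
\]
The function being differentiated has values in $[0,L_m]$. Integration over any interval $I\subset[T_0,T_1]$ yields
\begin{equation}\label{density}
3N^2|E_{jm}\cap I|\le|I|+h_{jm},
\end{equation}
where $|\cdot|$ denotes Lebesgue measure.

\emph{Step 2: passing to a slower follower.} Suppose that $D_i(t)<L_m$ with $m\le N^2-N$. In case (b), suppose also that $t-h_{im}\ge T_0$. We claim that there are a follower $j$, an index $m'\in\{m+1,\dots,m+N\}$ and a time $t'\in[t-h_{im},t]\cap[T_0,T_1]$ with
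\begin{equation}\label{step}
D_j(t')<L_{m'},\qquad h_{jm'}\ge2h_{im}.
\end{equation}

Let $I=[\max\{T_0,t-h_{im}\},t]$. Then $D_i\le2L_m$ on $I$. Otherwise, integrating \eqref{slow} from the last time in $I$ at which $D_i=2L_m$ would give $D_i(t)\ge2L_m-3\beta_{im}h_{im}=L_m$. In case (a) we have $D_i(T_0)\ge R/2>2L_m$, so $T_0\notin I$. Thus $|I|=h_{im}$ in both cases.

Fix a time in $I$. By Assumption \ref{A5}, there are nodes $j_1=i,j_2,\dots,j_{P+1}=0$ with $P\le N$, such that $j_{l+1}$ is a neighbor of $j_l$ at that time. The inequality $D_{j_l}<L_{m+l}$ holds for $l=1$ and fails for $l=P+1$. Hence the chosen time belongs to $E_{j_l,m+l}$ for some $l\le N$. It follows that $I$ is covered by the $N^2$ sets $E_{jm'}$ with $m<m'\le m+N$. One of them meets $I$ in a set of measure at least $|I|/N^2$. Taking $t'$ in that intersection and applying \eqref{density} proves \eqref{step}.

\emph{Step 3: conclusion.} Suppose that $D_i(T_1)<L_0$. Starting from $(i,0,T_1)$, apply Step 2 a total of $N$ times. This is allowed because the index grows by at most $N$ at each application, and the time decreases by at most $1/(9\underline b)$ in total. We obtain $N+1$ pairs $(j,m)$ along which both $m$ and $h_{jm}$ increase strictly. Some follower occurs twice, which contradicts the monotonicity of $h_{jm}$ in $m$. Hence $D_i(T_1)\ge L_0=\lambda R$.
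\end{proof}

We can now solve Problem \ref{P}. With $\chi_i$ as in Lemma \ref{L:zero}, choose the gains so that
\begin{equation}\label{gain}
\rho_i(\xi)\ge\frac4\lambda\,\chi_i\Big(\frac{2|\xi|}\lambda\Big)\quad\text{for all }\xi\in\mathbb R .
\end{equation}

\begin{Theorem}\label{T:main}
Let Assumptions \ref{A1}--\ref{A5} hold, let $\sigma\in[0,1)$, and let the gains satisfy \eqref{gain}. For any $\delta,\Delta>0$, apply the control law \eqref{law}, with the instants of follower $i$ generated by \eqref{ladder} for
\[
s=s_i,\qquad p=p_i,\qquad d=\sqrt\delta,\qquad\ell_m=\frac{\Delta m}{m+1}.
\]
Then the following hold for all initial states $z_i(0),y_i(0),\eta_i(0)$ and every $\bar n\ge0$.
\begin{enumerate}
\item The closed-loop solution exists and is bounded on $[0,\infty)$.
\item $\limsup_{t\to\infty}|e_i(t)|\le2R_*$ for all $i$, where $R_*=\sqrt\delta+\lambda^{-1}(\bar n+2N\bar b\Delta)$.
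\item All inter-execution times are at least $\Delta\delta/U^3$. For a given plant and design, $U$ depends only on $\bar n$ and on a bound for the initial state. For all but finitely many events, $U$ can be replaced by a constant that depends only on $\bar n$.
\end{enumerate}
In particular, Problem \ref{P} is solved whenever $2\sqrt N(\sqrt\delta+2N\bar b\Delta/\lambda)\le\epsilon$.
\end{Theorem}

\begin{proof}
Between events, the plant and the internal models obey smooth differential equations with constant inputs. Thus $s_i$ and $p_i$ are right-continuous and locally bounded. A triggering condition that is false at some instant stays false for a short time afterwards. Together with Lemma \ref{L:ladder}, this defines the solution, event by event, on a maximal interval $[0,T_M)$. If $T_M<\infty$, then the state is unbounded or events accumulate at $T_M$.

Let $x_i=e_i-b_i\zeta_i$ and $\tilde s_i=u_i-s_i$, and set $b_0\zeta_0=0$. By \eqref{aug}, the two equations in \eqref{net} hold with $r_i=e_{vi}$ and
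\[
\nu_i=n_i+\sum_{j=0}^Na_{ij}(b_i\zeta_i-b_j\zeta_j),\qquad
\omega_i=b_i^{-1}\tilde g_i+\tilde s_i-\dot\zeta_i .
\]
Let $R\ge R_*$. By \eqref{split}, $|\nu_i|\le\bar n+2N\bar b\Delta\le\lambda R$, and $|x_i|\le R$ implies $|e_i|\le2R$. Whenever \eqref{chi} holds with $2R$ in place of $R$, \eqref{split} and \eqref{gain} give
\begin{equation}\label{omega}
|\omega_i|-\sqrt\sigma\,|\phi_i(r_i)|\le2R\chi_i(2R)+\sqrt\delta\le4R\chi_i(2R)\le\phi_i(\lambda R).
\end{equation}

\emph{Boundedness.} Let $R_0\ge\max_i\{R_*,1,2|e_i(0)|,\|Z_i(0)\|\}$. Suppose that $\max_i|x_i|$ first reaches $R_0$ at a time $T_1<T_M$. By Lemma \ref{L:zero}(a) and \eqref{omega}, Lemma \ref{L:net}(a) applies on $[0,T_1]$ with $R=R_0$. It gives $\max_i|x_i(T_1)|<R_0$, a contradiction. Hence, on $[0,T_M)$, the bounds
\begin{equation}\label{box}
|e_i|\le2R,\qquad\|Z_i\|\le2R\chi_i(2R),\qquad i=1,\dots,N,
\end{equation}
hold with $R=R_0$.

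\emph{Inter-execution times.} Under \eqref{box}, we have $|e_{vi}|\le4NR+\bar n$, and $\eta_i=\bar\eta_i+\theta_i+Q_ib_i^{-1}e_i$ is bounded in terms of $R$. Thus $2|s_i|\le U(R)$ for a number $U(R)$ that does not depend on the switching signal. Lemma \ref{L:ladder} gives $t_{k+1}^i-t_k^i\ge\Delta\delta/U(R_0)^3$. It also shows that each run has fewer than $U(R_0)/\sqrt\delta$ events, so the counters are bounded. Neither escape nor accumulation of events is possible, and $T_M=\infty$.

\emph{Ultimate bound.} Let $\bar R=\limsup_{t\to\infty}\max_i|x_i(t)|$, and suppose that $\bar R>R_*$. Choose $R>\bar R$ with $(1-\lambda)R<\bar R$. For all large $t$ we have $|x_i|\le R$, and \eqref{omega} holds by Lemma \ref{L:zero}(b). Lemma \ref{L:net}(b) then gives $\bar R\le(1-\lambda)R$, a contradiction. Hence $\bar R\le R_*$, which proves the second statement.

Finally, Lemma \ref{L:zero}(b) shows that \eqref{box} holds with $R=2R_*$ for all large $t$. Since the runs have bounded length, Lemma \ref{L:ladder} applies with $U=U(2R_*)$ to all but finitely many events.
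\end{proof}

\begin{Remark}
The gain \eqref{gain} uses only $N$, $\sigma$, the leader's model and the model of follower $i$. In \cite{LH}, the gains are computed from the digraph and the models of all followers, and $\sigma$ must be small when the gains are large. The range $\sigma<1$ cannot be enlarged for \eqref{old} or \eqref{ladder}. Indeed, a follower with $e_{vi}(0)=0$ and $\eta_i(0)=0$ has $u_i=0$, $\eta_i=0$ and $|\tilde s_i|=|\phi_i(e_{vi})|$ until its first event. If $\sigma\ge1$, that event never occurs. We have not tried to optimize $\lambda$, and the resulting gains are very conservative.
\end{Remark}

Like \eqref{old}, the ladder mechanism monitors $e_{vi}$ continuously. We now ask whether sufficiently fast local clocks could replace it. Let $\mathbb G$ be a family of digraphs. A \emph{mixture} of $\mathbb G$ is a digraph in which each follower $i$ has the neighbor set that it has in some member $\mathcal G_i\in\mathbb G$. Different followers may use different members. A similar mixing condition characterizes common linear copositive Lyapunov functions \cite{KMS}.

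\begin{Theorem}\label{T:clock}
Let Assumptions \ref{A1}--\ref{A4} hold, let $\bar n=0$, and let the sampling instants $0=t_0^i<t_1^i<\cdots\to\infty$ be prescribed.
\begin{enumerate}
\item Suppose that every mixture of $\mathbb G$ is connected, and let the gains satisfy \eqref{gain}. For each $\epsilon>0$ and each bounded set of initial states, there is $h>0$ with the following property. If $t_{k+1}^i-t_k^i\le h$ for all $i$ and $k$, then \eqref{law} gives bounded solutions with $\limsup\|e\|\le\epsilon$ for every switching signal with values in $\mathbb G$.
\item Suppose that some mixture of $\mathbb G$ is not connected, that no two followers share a positive sampling instant, and that the $f_i,g_i$ do not depend on $v$. Fix $w$ and two leader outputs $y_0,y_0'$ with $y_0(0)=y_0'(0)$. Then there are a switching signal with values in $\mathbb G$ and a follower $i$ with the following property. For any deterministic causal controllers driven only by their own samples $e_{vj}(t_k^j)$, and any initial states of the followers and controllers, at least one of the two leaders gives a solution that is not global or satisfies
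\[
\limsup_{t\to\infty}|e_i(t)|\ge\tfrac12\limsup_{t\to\infty}|y_0(t)-y_0'(t)| .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
For the first part, let $\hat a_{ij}(t)=a_{ij}(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. These coefficients define a mixture at each time, so they satisfy Assumption \ref{A5}. Choose $R_0\ge\max_i\{1,2|e_i(0)|,\|Z_i(0)\|\}$ for all the initial states considered. As long as $\max_i|e_i|\le R_0$, Lemma \ref{L:zero}(a) bounds $Z_i$, $\eta_i$ and $u_i$. Hence $|\dot e_i|\le C$ and $|\Psi_i\dot\eta_i|\le C$, with $C>0$ independent of the sampling and of the switching. The equations in \eqref{net} then hold with the coefficients $\hat a_{ij}$, with $x_i=e_i$ and $r_i=e_{vi}(t_k^i)$, and with
\[
|\nu_i|\le2NCh,\qquad|\omega_i|\le b_i^{-1}|\tilde g_i|+Ch .
\]
Put $R_*=Ch(1+2N/\lambda)$, and choose $h$ so that $R_*\le\min\{1,\epsilon/\sqrt N\}$. For $R\ge R_*$ we have $|\nu_i|\le\lambda R$, and \eqref{omega} holds with $Ch$ in place of $\sqrt\delta$. The boundedness and ultimate bound steps in the proof of Theorem \ref{T:main} now give $|e_i|<R_0$ and $\limsup|e_i|\le R_*$.

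For the second part, let the members $\mathcal G_j\in\mathbb G$ define a mixture that is not connected. Let $\mathcal S\ne\emptyset$ be the set of followers that the leader does not reach in this mixture. For $j\in\mathcal S$, all neighbors of $j$ in $\mathcal G_j$ belong to $\mathcal S$. The positive sampling instants are distinct and locally finite. We can therefore choose a switching signal that equals $\mathcal G_j$ on a neighborhood of $t_k^j$ for each $j\in\mathcal S$ and $k\ge1$.

Compare the solutions for the two leaders. The samples at time $0$ agree, and every later sample of a follower in $\mathcal S$ involves only outputs of followers in $\mathcal S$. By induction over the sampling instants, the inputs and states in $\mathcal S$ are the same in both solutions. If both are global, any $i\in\mathcal S$ satisfies $|y_0-y_0'|\le|y_i-y_0|+|y_i-y_0'|$, and the claim follows.
\end{proof}

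\begin{Remark}
If no follower is a neighbor of the leader in every member of $\mathbb G$, then some mixture has no edge leaving the leader. Thus a simple handover of the leader's link already causes the obstruction. The second part concerns asynchronous point samples. It does not apply to synchronized clocks or to sensors that report time averages.
\end{Remark}

\section{An Example}

Consider the four Lorenz agents of \cite{DH,LH},
\[
\dot z_{1i}=c_{1i}(z_{1i}-y_i),\qquad\dot z_{2i}=c_{2i}z_{2i}+z_{1i}y_i,\qquad
\dot y_i=c_{3i}z_{1i}-y_i-z_{1i}z_{2i}+b_iu_i .
\]
The uncertain parameters lie in a compact set on which $c_{1i},c_{2i}<0$ and $b_i>0$. The leader is $\dot v_1=v_2$, $\dot v_2=-v_1$, $y_0=v_1$, with $\|v\|\le1$. Assumptions \ref{A1}--\ref{A4} are verified in \cite{LH}. Let the followers form the bidirectional path $1,2,3,4$. The leader is linked only to follower $1$ in the digraph $\mathcal G_A$, and only to follower $4$ in $\mathcal G_B$. Both digraphs are connected. We compare three ways of sampling.

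First, take the periodic instants $t_k^i=(k-1+i/4)h$ for $k\ge1$. The mixture that uses $\mathcal G_B$ for follower $1$ and $\mathcal G_A$ for the others is not connected. Apply Theorem \ref{T:clock} with the leaders $y_0=\pm\sin t$. For every $h>0$ there is a switching signal under which no controller driven by these samples achieves ultimate errors below $1$ for both leaders.

Second, use the mechanism \eqref{old}. Let $e_i(0)=r$ for all $i$, with $\phi_1(r)^2>\delta$, and switch from $\mathcal G_A$ to $\mathcal G_B$ at a time $T$. As $T\to0$, we have $e_{v1}(T)\to0$, $|s_1(0)-s_1(T)|\to|\phi_1(r)|$ and $p_1(T)\to\sqrt\delta$. Hence $t_1^1\le T$ for all small $T$, and the third requirement of Problem \ref{P} fails.

Finally, use the ladder mechanism. Let $\mathbf z_{1i}$ and $\mathbf z_{2i}$ be the components of $\mathbf z_i$. Then
\begin{gather*}
\dot{\bar z}_{1i}=c_{1i}(\bar z_{1i}-e_i),\qquad
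\dot{\bar z}_{2i}=c_{2i}\bar z_{2i}+\bar z_{1i}(e_i+v_1)+\mathbf z_{1i}e_i,\\
\bar g_i=c_{3i}\bar z_{1i}-e_i-\bar z_{1i}\bar z_{2i}-\mathbf z_{1i}\bar z_{2i}-\mathbf z_{2i}\bar z_{1i}.
\end{gather*}
In both cases of Lemma \ref{L:zero} we obtain in turn $\bar z_{1i}=O(R)$, $\bar z_{2i}=O(R+R^2)$ and $\bar g_i,\bar\eta_i=O(R+R^3)$. So we may take $\chi_i(R)=C_i(1+R^2)$. By Theorem \ref{T:main}, the gains $\rho_i(\xi)=k_i(1+\xi^2)$ with sufficiently large $k_i$ solve Problem \ref{P} when $\delta$ and $\Delta$ are small.

To see how the mechanism treats fast switching, apply it with $p\equiv d<1$ to a square wave that equals $1$ for a fraction $a\in(0,1)$ of each period and $0$ otherwise. The events alternate in sign, and $\zeta$ moves between $-\Delta/2$ and $\Delta/2$. As the period tends to zero, the holding times of the values $0$ and $1$ after the first event tend to
\[
\frac{\Delta}{(1-d)a}\qquad\text{and}\qquad\frac{\Delta}{(1-d)(1-a)} .
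\]
In the limit, the held signal is a slow square wave with the same mean $a$.

\section{Conclusion}

For the agents of \cite{LH} on networks that are connected at every instant, the sampling does not have to keep pace with the switching. One integrator and two counters per follower select raw samples that give global robust practical regulation, with a minimal inter-execution time independent of the switching signal. With suitable levels, the selection rule is exactly optimal for the associated scalar sampling problem. Prescribed asynchronous instants cannot replace it in general. The best closed-loop inter-execution time and the smallest admissible gains remain open.

\end{document}
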